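# Structured Multiobjective Control Without the Auxiliary Norm Constraint: Converging Bounds for Strictly Feasible Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper treats the general multiobjective (GMO) problem of Qi, Salapaka, Voulgaris and Khammash, which combines ℓ₁, H₂ and H∞ criteria, an eventually constant step-response template, and structural constraints. Their converging bounds apply to an auxiliary problem in which the norm of the Youla parameter is limited by a number γ. Here, for strictly feasible problems, semidefinite programs are given whose values increase to the optimal cost of the original problem. Their solutions yield feasible rational controllers with an explicit error bound. No rank condition is imposed, and zeros on the unit circle are allowed. If these zeros are roots of unity, programs and controllers of size O(n) have error O(n^(−1/2)). For each fixed problem with algebraic coefficients, the size needed for accuracy ε is polynomial in 1/ε. In contrast, on a bounded family of symmetric problems the worst-case loss caused by the auxiliary constraint has exact order 1/log²γ. On this family the new programs and controllers are exponentially smaller than finite impulse response (FIR) designs of the same guaranteed accuracy.**

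***Index Terms*—Convergence rate, multiobjective control, structure, unit circle zeros.**

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $\mathbb T$ | Unit circle. |
| $\hat f$ | Transform $\sum_{t\ge0}f(t)\lambda^t$. A formula in $\lambda$ also denotes its sequence of Taylor coefficients. |
| $fg$, $f\circ g$ | Convolution and termwise product. |
| $\Vert f\Vert_1$ | $\max_i\sum_{j,t}\lvert f_{ij}(t)\rvert$. The real sequences of finite norm form $\ell_1$. |
| $\Vert f\Vert_2$, $\Vert f\Vert_\infty$ | Euclidean norm and supremum norm over all entries and times. |
| $\Vert f\Vert_{\mathcal H_\infty}$ | Maximum on $\mathbb T$ of the spectral norm $\Vert\hat f\Vert$. |
| $\Vert f\Vert_*$ | $\ell_1$ norm of $(1+t)f(t)$. It is submultiplicative. |
| $P_n$ | Truncation to the times $t<n$. |
| $T_n(f)$ | Block lower triangular Toeplitz matrix of $f(0),\dots,f(n-1)$. |
| $e_\zeta$ | The sequence $\zeta^{-t}$, that is, $1/(1-\lambda/\zeta)$. Thus $e_1$ is the unit step. |
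| $Y^{[k]}$ | Set of all products of $k$ elements of $Y\subset\mathbb T$, with repetition allowed. |

All systems are linear, time-invariant and discrete-time.

## I. INTRODUCTION

For many information structures, the admissible stabilizing controllers correspond to a subspace of Youla parameters $Q$ [1], [2]. Design with several closed-loop criteria is then convex but infinite-dimensional. Restricting $Q$ to be FIR gives upper bounds on the optimal cost [3]. To know when to stop, one also needs converging lower bounds.

The main result of Qi, Salapaka, Voulgaris and Khammash [1, Ths. 6.1 and 6.2], which builds on [4] and [5], supplies both bounds after a constraint $\|Q\|_1\le\gamma$ has been added. For large $\gamma$ this is harmless if an $\ell_1$-constrained channel has full rank on $\mathbb T$. Otherwise the auxiliary cost may exceed the true cost for every $\gamma$. The lower bounds then say nothing about the distance to the true optimum.

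Other work covers parts of this problem. Multiobjective problems without structure are treated in [6] and [7]. Vidyasagar [8] solved the scalar $\ell_1$ problem with unit circle zeros and showed that an optimum need not exist. Finite-dimensional $\mathcal H_\infty$ solutions are known for nested and delay structures [9], [10]. Error rates in system level synthesis rely on an exponentially decaying or rational optimal response [11], [12]. Structured optima need not be rational [13], and in the present setting they need not exist.

This paper removes the auxiliary constraint for all strictly feasible GMO problems. There are three results.

1. Semidefinite programs give lower bounds that converge to the cost of the original problem. Their solutions yield feasible controllers with an explicit error bound (Theorem 4.1).
2. For a fixed problem with algebraic coefficients, or without a template, program size and controller order are polynomial in the inverse accuracy (Corollary 4.1).
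3. If the unit circle zeros are roots of unity, the auxiliary constraint costs $O(1/\log^2\gamma)$. This order is attained in the worst case over a bounded family, and the same holds for the FIR length (Theorems 4.2 and 5.1).

To our knowledge, converging lower bounds were not previously available in this generality.

The programs describe $Q$ by finitely many time samples and, separately, finitely many frequency samples. The difficulty is to join the two descriptions without spoiling any of the four kinds of specification. This is done with a slow filter $\kappa$ that has a positive impulse response and satisfies $|\hat\kappa|+|1-\hat\kappa|\approx1$. Functions with the second property are known in the theory of uniform algebras [14]. Here positivity and low order are needed as well. The other borrowed tools are classical: the Smith form [15], Fejér and Bochner–Fejér summation [16], and commutator estimates of Friedrichs type.

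Section II states the problem, and Section III normalizes the parameter. Section IV contains the solution. Section V gives the example, and Section VI concludes. The technical lemmas are proved in the Appendix.

## II. THE STRUCTURED PROBLEM WITH MULTIPLE OBJECTIVES

### A. Problem Statement

The structured parameters are
$$Q=\sum_{j=1}^p q_jS_j,\qquad q\in\ell_1^p,$$
where the $S_j$ are fixed real polynomial matrices. The triangular, Toeplitz, band, delayed-sharing and symmetric classes of [1] have this form, with each $S_j$ a constant matrix times a power of $\lambda$. The controller is recovered from $Q$ as in [1], which adds a constant to the order.

The closed-loop channels are $R^i=H^i-U^iQV^i$, $i=0,\dots,I$. The $H^i$ are real, stable and rational. The $U^i,V^i$ are real and polynomial, since common denominators can be absorbed in $q$. Listing matrix entries in a column, we write
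$$R^i=H^i-L^iq$$
with $L^i$ polynomial. The norm of an individual channel always refers to its matrix shape. We stack the channels $1,\dots,I$ as $R=H-Lq$, and exclude the trivial case in which all $L^i$ vanish.

For $i\ge1$, let $\phi_i$ be one of $\|\cdot\|_1$, $\|\cdot\|_2^2$, $\|\cdot\|_{\mathcal H_\infty}$, and let $c_i>0$. Partition $\{1,\dots,I\}$ into objectives $\mathcal O$ and constraints $\mathcal C$. The GMO problem is
$$
\begin{aligned}
\mu=\inf_{q\in\ell_1^p}\ &J(q),\qquad J(q):=\sum_{i\in\mathcal O}c_i\phi_i(R^i),\\
\text{subject to }\ &\phi_i(R^i)\le c_i\quad(i\in\mathcal C),\\
&a(t)\le s(t)\le b(t)\quad(t\ge0),\qquad s:=R^0e_1 .
\end{aligned}\tag{1}
$$
As in [1], the templates $a,b$ are eventually constant. Their final values are $a(\infty),b(\infty)$. A problem without a template is represented by $R^0=0$, $a=-1$, $b=1$.

The following assumption holds throughout.

*Assumption 1 (strict feasibility):* Some $q^s$ satisfies all inequalities in (1) with a common margin $\sigma>0$.

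This follows from the interior-point hypothesis used for [1, Th. 6.2]. By truncation, we may take $q^s$ to be FIR.

Suppose $q$ violates each constraint by at most $\epsilon$. By convexity,
$$\frac{\sigma q+\epsilon q^s}{\sigma+\epsilon}\quad\text{is feasible, with cost at most }J(q)+\frac{\epsilon}{\sigma}J(q^s).\tag{2}$$

### B. Auxiliary and FIR Problems

Let $\nu(\gamma)$ be the value of (1) with the extra constraint $\|Q\|_1\le\gamma$. Let $\mu^N$ be its value with the extra constraint $q=P_Nq$, and $\nu^N(\gamma)$ its value with both. The bounds of [1] converge to $\nu(\gamma)$.

Truncation and (2) show that $\mu^N\searrow\mu$. What is missing is a sequence that converges to $\mu$ from below.

## III. NORMALIZED PARAMETERIZATION

The specifications need not bound $q$, but they always bound a filtered version of it.

*Lemma 3.1:* There are real polynomial matrices $A,B,W,W^\#$, $D=\operatorname{diag}(d_1,\dots,d_r)$, and a nonzero real polynomial $\chi$, with the following properties.

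a) $(1-\lambda)L=ADW$, $L^0=BW$ and $WW^\#=\chi I$. All roots of $\chi$ and of the nonzero $d_j$ lie on $\mathbb T$.

b) The matrix $\begin{bmatrix}AD\\B\end{bmatrix}$ has full column rank on $\mathbb T$.

c) There is a number $M$ such that, for every feasible $q$ with $J(q)\le J(q^s)$, the sequence $x=Wqe_1$ satisfies $\|x\|_\infty\le M$ and $\|Dx\|_2\le M$.

*Proof:* See Appendix A. ∎

In terms of $x$,
$$R=H-ADx,\qquad s=H^0e_1-Bx .$$

Put $\chi_0=(1-\lambda)\prod_{d_j\ne0}d_j$. Let $Z_0$ be the set of roots of $\chi_0$, and $Z$ the set of roots of $\chi_0\chi$. Both contain 1 and are closed under conjugation. With the construction in Appendix A, $Z$ consists of 1 and the points of $\mathbb T$ at which $L$ or $\begin{bmatrix}L\\L^0\end{bmatrix}$ falls below its normal rank. Define
$$\eta_k=1+\sum_{\zeta\in Z_0^{[2k]}\setminus Z_0}\frac1{|\hat\chi_0(\zeta)|}.\tag{3}$$

From now on, $C$ denotes constants that may change from line to line. They depend only on the $L^i,S_j,c_i$, the templates, $q^s$, $\sigma$, the objects of Lemma 3.1, and an upper bound on the sums $\sum_t(1+t)^2\|H^i(t)\|$.

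## IV. PROBLEM SOLUTION

### A. Converging Lower Bounds

Fix integers $n,k\ge1$ and put $\Gamma=Z^{[2k]}$. Call a family of complex numbers $(y_\zeta)_{\zeta\in\Gamma}$ *positive* if the matrix $[y_{\alpha/\alpha'}]_{\alpha,\alpha'\in Z^{[k]}}$ is Hermitian positive semidefinite. In that case $|y_\zeta|\le y_1$. For every integer $t$, the family $y_\zeta=\zeta^t$ is positive.

The variables of the program are:

- the real vectors $q(0),\dots,q(n-1)$, which determine $R^i,s,x$ for $t<n$;
- vectors $u_\zeta\in\mathbb C^p$, $\zeta\in\Gamma$, with $u_{\bar\zeta}=\bar u_\zeta$;
- levels $\tau_1,\dots,\tau_I$;
- two positive families $y^+,y^-$ for each entry of each $\ell_1$ channel.

Write $R^i_\zeta=\hat H^i(\zeta)-\hat L^i(\zeta)u_\zeta$. Define
$$\mu_{n,k}=\inf\sum_{i\in\mathcal O}c_i\tau_i\tag{4}$$
subject to $\tau_i\le c_i$ for $i\in\mathcal C$ and the following constraints.

**(R1)** In an $\ell_1$ channel, each entry $f$ of $R^i$ and the corresponding entry $f_\zeta$ of $R^i_\zeta$ satisfy
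$$f_\zeta=\widehat{P_nf}(\zeta)+y^+_\zeta-y^-_\zeta\qquad(\zeta\in\Gamma).$$
The sum of $\|P_nf\|_1+y_1^++y_1^-$ along each row is at most $\tau_i$.

**(R2)** In an $\mathcal H_2$ channel, $\|P_nR^i\|_2^2\le\tau_i$.

**(R3)** In an $\mathcal H_\infty$ channel, $\|T_n(R^i)\|\le\tau_i$ and $\|R^i_\zeta\|\le\tau_i$ for $\zeta\in\Gamma$.

**(R4)** $a(t)\le s(t)\le b(t)$ for $t<n$, and $a(\infty)\le R^0_1\le b(\infty)$.

**(R5)** $\|P_nx\|_\infty\le M$ and $\|P_nDx\|_2\le M$.

This is a semidefinite program with $O(n+|\Gamma|)$ variables and matrix inequalities of total dimension $O(n+|\Gamma|)$. Unlike the bound $\gamma$, constraint (R5) excludes no feasible design that is as good as $q^s$.

*Lemma 4.1:* The numbers $\mu_{n,k}$ are nondecreasing in $n$ and $k$, and $\mu_{n,k}\le\mu$.

*Proof:* Let $q$ be feasible for (1) with $J(q)\le J(q^s)$. Take $u_\zeta=\hat q(\zeta)$, $\tau_i=\phi_i(R^i)$ and
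$$y^\pm_\zeta=\sum_{t\ge n}\max(\pm f(t),0)\,\zeta^t .$$
This point is feasible for (4) and has cost $J(q)$. Hence $\mu_{n,k}\le\mu$.

To pass from $k+1$ to $k$, discard variables. To pass from $n+1$ to $n$, add $\max(\pm f(n),0)\zeta^n$ to $y^\pm_\zeta$. Neither operation changes the cost. ∎

The main result is the following.

***Theorem 4.1:*** *Let Assumption 1 hold and put $\varepsilon=\eta_kn^{-1/2}+k^{-2}$. From any feasible point of (4) with cost $\bar J\le J(q^s)+1$, one can construct a stable rational $q^\star$ that is feasible for (1), has order at most $C(n+n^{1/4}|\Gamma|)$, and satisfies $J(q^\star)\le\bar J+C\varepsilon$. Consequently,*
$$\mu_{n,k}\le\mu\le\mu_{n,k}+C\big(\eta_kn^{-1/2}+k^{-2}\big),\qquad\text{and}\qquad\mu_{n,n}\nearrow\mu .\tag{5}$$

### B. Construction of Feasible Controllers

The proof uses three lemmas, proved in Appendices B–D. The first provides Fejér weights on the group generated by the zeros.

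*Lemma 4.2:* There are weights $\beta_\zeta=\beta_{\bar\zeta}\in[0,1]$, $\zeta\in\Gamma$, with $\beta_1=1$ and $1-\beta_\zeta\le Ck^{-2}$ on $Z$, such that
$$\sum_{\zeta\in\Gamma}\beta_\zeta y_\zeta\zeta^{-t}\ge0$$
for every positive family $y$ and every integer $t$. The same holds with $Z_0,Z_0^{[2k]}$ in place of $Z,\Gamma$. Those weights are denoted by $\beta^0_\zeta$.

The second lemma concerns the slow filter. For an integer $m\ge1$ and $0<\theta\le1$, set
$$\kappa=\sum_{j=1}^m\pi_j\frac{\alpha_j}{\alpha_j+1-\lambda},\qquad \alpha_j=2^{-j}\theta,\qquad \pi_j=\frac{6j(m+1-j)}{m(m+1)(m+2)} .\tag{6}$$
The sequence $\kappa$ is positive and decreasing. It has sum one, $\kappa(0)\le\theta$, and $\sum_t t\kappa(t)\le1/\alpha_m$. Let $\kappa_\zeta=\kappa\circ e_\zeta$, so that $\hat\kappa_\zeta(\lambda)=\hat\kappa(\lambda/\zeta)$.

*Lemma 4.3:* For distinct $\zeta,\zeta'\in\mathbb T$:

a) $|\hat\kappa|+|1-\hat\kappa|\le1+Cm^{-2}$ on $\mathbb T$, with an absolute constant;

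b) $\|f\kappa_\zeta-\hat f(\zeta)\kappa_\zeta\|_1\le2\theta\|f\|_*$;

c) each of $|\hat\kappa_\zeta(\zeta')|$, $\|\kappa_\zeta\kappa_{\zeta'}\|_1$ and $\|\kappa_\zeta e_{\zeta'}\|_\infty$ is at most $4\theta/|\zeta-\zeta'|$.

Now fix a feasible point as in Theorem 4.1, and extend $q$ by zero. All its levels satisfy $\tau_i\le C$. Let $w(t)=\max(1-t/n,0)$. Constants $C_\Gamma$ may also depend on the set $\Gamma$, but not otherwise on $k$, and not on $n,m,\theta$ or the feasible point.

The third lemma continues the finite-horizon solution to all times. The continuation may oscillate forever, but the norm channels do not see the oscillation, and the template is nearly respected.

*Lemma 4.4:* There is a real sequence $x'$ such that $R'=H-ADx'$ and $s'=H^0e_1-Bx'$ satisfy:

a) $\|R'-w\circ R\|_1\le Cn^{-1/2}$;

b) $a(t)-C\varepsilon\le s'(t)\le b(t)+C\varepsilon$ for all $t$;

c) $x'=x^0+\sum_{\zeta\in\Gamma}v_\zeta e_\zeta$, where $x^0$ is stable and rational of order at most $Cn$, and
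$$\|x^0\|_*+\|Dx'\|_*+\sum_\zeta\|v_\zeta\|\le C_\Gamma n^2 .$$

*Proof of Theorem 4.1:* Take $m=\lceil n^{1/4}\rceil$ and $\theta=c_\Gamma n^{-5}$. Here $c_\Gamma\in(0,1]$ is chosen so that $C_\Gamma n^2\sqrt\theta\le n^{-1/2}$ for each of the finitely many constants $C_\Gamma$ below. The sign $\approx$ denotes a difference of at most $C_\Gamma n^2\theta$ in the norm under discussion.

*Step 1: Definition of the parameter.* Program (4) involves $u_\zeta$ only through $\hat L^0(1)u_1$ and the vectors $\hat L^i(\zeta)u_\zeta$ of the $\ell_1$ and $\mathcal H_\infty$ channels. These are bounded by (R1), (R3) and (R4). Replace each $u_\zeta$ by the vector of least norm with the same images. This preserves feasibility and conjugate symmetry, and gives $\|u_\zeta\|\le C_\Gamma$.

Let $q'=(1-\lambda)W^\#x'/\chi$ and $G=ADx'$. By Lemma 3.1a),
$$Lq'=G,\qquad L^0q'e_1=Bx'.$$
The poles of $q'$ in the closed unit disc lie in $\Gamma$ and have order at most $1+\deg\chi$.

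For $\zeta\in\Gamma\setminus Z$, the matrix $\hat W(\zeta)$ is onto and no nonzero $d_j$ vanishes at $\zeta$. Hence $\hat L(\zeta)u'_\zeta=\hat G(\zeta)$ is solvable. Its solution of least norm satisfies $\|u'_\zeta\|\le C_\Gamma n^2$. Put
$$
\begin{aligned}
\tilde\beta_\zeta&=\beta_\zeta,&\tilde u_\zeta&=\beta_\zeta u_\zeta+(1-\beta_\zeta)u'_\zeta&&(\zeta\in\Gamma\setminus Z),\\
\tilde\beta_\zeta&=1,&\tilde u_\zeta&=u_\zeta&&(\zeta\in Z).
\end{aligned}
$$

With $\alpha=2^{-m}\theta^2$ and $g=\alpha/(\alpha+1-\lambda)$, define
$$\omega=(1-\kappa)(1-g)^{\deg\chi},\qquad\Omega=\prod_{\zeta\in\Gamma}\hat\omega(\lambda/\zeta),\qquad\tilde q=\Omega q'+\sum_{\zeta\in\Gamma}\kappa_\zeta\tilde u_\zeta .\tag{7}$$
The function $\Omega$ vanishes to order at least $1+\deg\chi$ at each point of $\Gamma$. Thus $\tilde q$ is stable. It is real by conjugate symmetry, and its order is at most $C(n+m|\Gamma|)$. Let $\tilde R$ and $\tilde s$ be its closed-loop responses.

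Since $g$ is positive and decreasing, $\|(1-\lambda^t)g\|_1\le2t\alpha$. Hence $\|(1-\kappa)g\|_1\le2\alpha/\alpha_m=2\theta$, and $\|\omega-(1-\kappa)\|_1\le C\theta$. Expanding the product in (7) and using Lemma 4.3c) gives
$$\Big\|\Omega-1+\sum_\zeta\kappa_\zeta\Big\|_1\le C_\Gamma\theta .\tag{8}$$

*Step 2: The template.* This step uses the norm $\|\cdot\|_\infty$. Put $\rho(t)=\sum_{j>t}\kappa(j)\in[0,1]$. Then $1-\rho(t)\le(1+t)\theta$ and $(1-\kappa_\zeta)e_\zeta=\rho\circ e_\zeta$. By (8) and Lemma 4.3c),
$$\|\Omega e_\zeta-\rho\circ e_\zeta\|_\infty\le C_\Gamma\theta\qquad(\zeta\in\Gamma).$$
If $\|f\|_*<\infty$, then both $\Omega f$ and $\rho\circ f$ are within $C_\Gamma\theta\|f\|_*$ of $f$. For $\Omega f$ this follows from (8) and $\|\kappa_\zeta\|_\infty\le\theta$. The decomposition in Lemma 4.4c) carries over to $Bx'$, so $\Omega Bx'\approx\rho\circ(Bx')$.

By Lemma 4.3b) and c), the value at time $t$ of $\sum_\zeta L^0\kappa_\zeta e_1\tilde u_\zeta$ is $\approx(1-\rho(t))\hat L^0(1)u_1$. Also, for each $z\in\{a,b,H^0e_1\}$,
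$$(1-\rho(t))\,\|z(t)-z(\infty)\|\le C\theta .\tag{9}$$
Together these estimates give
$$\tilde s(t)\approx\rho(t)s'(t)+(1-\rho(t))R^0_1 .$$
By Lemma 4.4b), (R4) and (9), $\tilde s$ violates the template by at most $C\varepsilon$.

*Step 3: A formula for the norm channels.* For a family $y$ indexed by $\Gamma$, put $\mathcal B[y]=\sum_\zeta\tilde\beta_\zeta y_\zeta\kappa_\zeta$.

Suppose $y$ is positive. By Lemma 4.2, the sequence $\sum_\zeta\beta_\zeta y_\zeta\kappa_\zeta$ is nonnegative. Its $\ell_1$ norm is therefore its transform at 1, which is at most $(1+C_\Gamma\theta)y_1$ by Lemma 4.3c). Replacing $\beta$ by $\tilde\beta$ adds at most $Ck^{-2}y_1$. With $K=1+Ck^{-2}+n^{-1/2}$, we obtain
$$\|\mathcal B[y]\|_1\le Ky_1,\qquad\|\mathcal B[\hat f]\|_1\le K\|f\|_1\quad(f\in\ell_1).\tag{10}$$
The second inequality follows by applying the first to the families $\zeta^t$.

By (8) and Lemma 4.3b), in the $\ell_1$ norm,
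$$\tilde R\approx H-G+\sum_\zeta\kappa_\zeta\big(\hat G(\zeta)-\hat L(\zeta)\tilde u_\zeta\big)=R'+\mathcal B\big[R_\zeta-\hat R'(\zeta)\big].$$
Lemma 4.4a) and (10) allow us to replace $R'$ by $w\circ R$:
$$\|\tilde R-\bar R\|_1\le Cn^{-1/2},\qquad\bar R:=w\circ R+\mathcal B\big[R_\zeta-\widehat{w\circ R}(\zeta)\big].\tag{11}$$
The $\ell_1$ norm dominates the other two norms up to a constant, so it suffices to estimate $\bar R$. Note that $\|w\circ R\|_*\le Cn^2$, and that the coefficients in brackets in (11) are at most $C_\Gamma n^2$.

*Step 4: The three norms.* For an entry $f$ of an $\ell_1$ channel, (R1) gives
$$f_\zeta-\widehat{w\circ f}(\zeta)=y_\zeta^+-y_\zeta^-+(P_nf-w\circ f)^{\wedge}(\zeta).$$
Moreover, $\|w\circ f\|_1+\|P_nf-w\circ f\|_1=\|P_nf\|_1$. Applying (10) and summing along rows gives $\|\bar R^i\|_1\le K\tau_i$.

In an $\mathcal H_2$ channel, $\|\kappa\|_2\le\sqrt\theta$ gives
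$$\|\bar R^i\|_2\le\sqrt{\tau_i}+C_\Gamma n^2\sqrt\theta\le\sqrt{\tau_i}+n^{-1/2}.$$

In an $\mathcal H_\infty$ channel, fix $\lambda\in\mathbb T$. Then
$$\widehat{w\circ R^i}(\lambda)=\frac1n\sum_{0\le j\le t<n}\lambda^tR^i(t-j)\lambda^{-j}.$$
This is a compression of $T_n(R^i)$, so its norm is at most $\tau_i$. Let $\zeta\in\Gamma$ be nearest to $\lambda$. For every other $\zeta'\in\Gamma$, Lemma 4.3c) gives $|\hat\kappa_{\zeta'}(\lambda)|\le C_\Gamma\theta$. Using Lemma 4.3b) for the remaining term,
$$\widehat{\bar R^i}(\lambda)\approx(1-z)\,\widehat{w\circ R^i}(\lambda)+zR^i_\zeta,\qquad z=\tilde\beta_\zeta\hat\kappa(\lambda/\zeta).$$
The set $\{z:|z|+|1-z|\le1+Cm^{-2}\}$ is convex and contains both 0 and $\hat\kappa(\lambda/\zeta)$. By (R3), the right side therefore has norm at most $(1+Cm^{-2})\tau_i$.

*Step 5: Conclusion.* We have shown that $\phi_i(\tilde R^i)\le\tau_i+C\varepsilon$ for all $i$, and that the template is violated by at most $C\varepsilon$. Mixing $\tilde q$ with $q^s$ as in (2) gives $q^\star$.

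Letting $\bar J$ tend to $\mu_{n,k}$ proves the inequalities in (5). For each fixed $k$, monotonicity then gives $\limsup_n(\mu-\mu_{n,n})\le Ck^{-2}$. Hence $\mu_{n,n}\nearrow\mu$. ∎

### C. Rates of Convergence

Let $\varrho$ be the rank of the abelian group generated by $Z$. Then $|\Gamma|\le Ck^{\varrho}$.

***Corollary 4.1:*** *Fix a problem satisfying Assumption 1.*

1. *If $Z$ consists of roots of unity, then $\mu-\mu_{n,n}\le Cn^{-1/2}$. The program has size $O(n)$, and $q^\star$ has order $O(n)$.*
2. *If $Z_0$ consists of roots of unity, accuracy $\epsilon$ is reached with $n=O(\epsilon^{-2})$ and $|\Gamma|=O(\epsilon^{-\varrho/2})$. This applies, wherever the zeros lie, if there is no template or if $R^0$ also occurs in a norm channel.*
3. *If $Z_0$ consists of algebraic numbers, accuracy $\epsilon$ is reached with program size and controller order polynomial in $1/\epsilon$. This applies whenever the $L^i$ have algebraic coefficients.*

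*Proof:* In case 1, both $|\Gamma|$ and $\eta_k$ are bounded. In case 2, $\eta_k$ is bounded, and we take $k$ of order $\epsilon^{-1/2}$.

In the two situations named in case 2, $L^0=\Pi L$ for a constant matrix $\Pi$. Lemma 3.1a) gives $(1-\lambda)B=\Pi AD$. If some $d_j$ vanished at $\zeta\in\mathbb T\setminus\{1\}$, column $j$ of the matrix in Lemma 3.1b) would vanish there. Hence $Z_0=\{1\}$.

For case 3 we use the following consequence of the lower bounds for linear forms in logarithms [17]. For fixed nonzero algebraic numbers $\zeta_1,\dots,\zeta_l$, there is $K_0$ such that
$$|\zeta_1^{j_1}\cdots\zeta_l^{j_l}-1|\ge T^{-K_0}$$
whenever the product differs from 1, the integers satisfy $|j_i|\le T$, and $T\ge2$.

It follows that each point in the sum (3) is at distance at least $(2k+1)^{-K_0}$ from $Z_0$. Thus $\eta_k$ is bounded by a polynomial in $k$. Take $k$ of order $\epsilon^{-1/2}$ and $n$ of order $\eta_k^2\epsilon^{-2}$. ∎

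*Remark:* The exponent $1/2$ cannot be improved for program (4). Minimize $\|1-(1+\lambda)q\|_1$ subject to $\|q\|_2^2\le1$. Evaluation at $-1$ shows that $\mu=1$. One may take $x=q$, $D=1$ and $Z=\{1\}$, and $M\ge1$ because $q=1$ is optimal. The point $q(t)=(-1)^tn^{-1/2}$, $u_1=n^{-1/2}/2$, $y^\pm=0$ shows that $\mu_{n,k}\le1-n^{-1/2}$.

### D. Loss Caused by the Auxiliary Constraint

The construction also bounds the distance between the auxiliary problem and the original one.

***Theorem 4.2:*** *Let Assumption 1 hold and let $Z$ consist of roots of unity. Then, for all $N\ge C$,*
$$\max\{\nu(N),\mu^N\}\le\nu^N(N)\le\mu+\frac C{\log^2N}.$$

*Proof:* Apply Theorem 4.1 with $k=n$ and $\bar J\le\mu+1/n$. Only finitely many sets $\Gamma$ occur, so we may take $C_\Gamma\le C$ and $c_\Gamma\ge1/C$.

We have $\omega=(1-\lambda)^{1+\deg\chi}\omega_0$, where
$$\omega_0=(\alpha+1-\lambda)^{-\deg\chi}\sum_j\frac{\pi_j}{\alpha_j+1-\lambda},\qquad\|\omega_0\|_*\le(2\alpha^{-2})^{1+\deg\chi}.$$
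By Lemma 4.4c),
$$\Big\|\prod_{\zeta\in\Gamma}(1-\lambda/\zeta)^{1+\deg\chi}\,q'\Big\|_*\le Cn^2 .$$
Also $\|\kappa\|_*\le2/\alpha$. Since $1/\alpha\le C2^mn^{10}$, formula (7) gives $\|q^\star\|_*\le\exp(C_1n^{1/4})$ for a constant $C_1$.

Choose $n=\lfloor(\log N/(2C_1))^4\rfloor$. Then $\|q^\star\|_*\le\sqrt N$, and so $\|q^\star-P_Nq^\star\|_1\le N^{-1/2}$. Apply (2) to $P_Nq^\star$. For large $N$, the result is feasible, has length at most $N$, and satisfies $\|Q\|_1\le C\sqrt N\le N$. Its cost is at most $\mu+Cn^{-1/2}+CN^{-1/2}$. ∎

## V. EXAMPLE OF A SYMMETRIC DESIGN PROBLEM

Let $Q$ range over the symmetric $2\times2$ elements of $\ell_1$. For $0<\delta\le1$, set
$$R^1=\delta I-(1-\lambda)Q,\qquad R^2=R^1+S,\qquad S=\begin{bmatrix}0&1\\-1&0\end{bmatrix},$$
and minimize $J=\|R^1\|_2^2+\|R^2\|_{\mathcal H_\infty}$ without further constraints. Here $Z=\{1\}$ and only $H$ depends on $\delta$. With $q^s=0$, all constants in Section IV can be chosen independently of $\delta$.

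***Theorem 5.1:*** *For this problem $\mu=\sqrt{1+\delta^2}$. If $0<\epsilon\le\delta^2/32$ and $J\le\mu+\epsilon$, then*
$$\|Q\|_1\ge\frac{\epsilon}{2\delta}\left(\frac{\delta^2}{4\epsilon}\right)^{1/\delta}.\tag{12}$$
*For all large $N$, both $\sup_\delta(\nu(N)-\mu)$ and $\sup_\delta(\mu^N-\mu)$ lie between $1/(32\log^2N)$ and $C/\log^2N$.*

*Proof:* Since $\hat R^2(1)=\delta I+S$, we always have $\|R^2\|_{\mathcal H_\infty}\ge\sqrt{1+\delta^2}$. The stable parameter $Q=\delta(1-\kappa)I/(1-\lambda)$ gives
$$R^1=\delta\kappa I,\qquad R^2=(1-\kappa)S+\kappa(\delta I+S).$$
By Lemma 4.3a), its cost is at most $2\theta+(1+Cm^{-2})\sqrt{1+\delta^2}$. This determines $\mu$.

Now suppose $J\le\mu+\epsilon$. Then $\|R^1\|_2^2\le\epsilon$ and $\|R^2\|_{\mathcal H_\infty}\le\mu+\epsilon$. Put $\gamma=\|Q\|_1$ and $\varphi(\lambda)=\frac12\operatorname{tr}\hat R^1(\lambda)$. We have
$$|\varphi(0)|\le\sqrt{\epsilon/2}\le\delta/8,\qquad\gamma\ge|\delta-\varphi(0)|\ge7\delta/8 .$$

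For $v=(1,\pm\mathrm i)^T/\sqrt2$, symmetry of $R^1$ gives $v^*\hat R^2v=\varphi\pm\mathrm i$. Let $\delta'=\delta+2\epsilon/\delta\le17\delta/16$. On the unit disc,
$$|\varphi|^2+2|\operatorname{Im}\varphi|\le(\mu+\epsilon)^2-1<\delta^2+4\epsilon\le\delta'^2 .$$
Therefore $\psi=\delta'-\varphi$ satisfies
$$2|\operatorname{Im}\psi|<\delta'^2-(\operatorname{Re}\varphi)^2\le2\delta'\operatorname{Re}\psi .$$
So $|\arg\psi|<17\delta/16$, and $\psi^{1/\delta}$ is analytic with positive real part. It is real on the real axis. Harnack's inequality gives
$$\psi(\lambda)^{1/\delta}\ge\frac{1-\lambda}2\,\psi(0)^{1/\delta}\qquad(0<\lambda<1).$$
Choose $1-\lambda=\epsilon/(\delta\gamma)<1$. Then $\psi(0)\ge3\delta/4$ and $\psi(\lambda)\le2\epsilon/\delta+(1-\lambda)\gamma=3\epsilon/\delta$. This proves (12).

Finally, take $\delta=1/\log N$ and $\epsilon=\delta^2/32$. By (12), every $\epsilon$-optimal parameter satisfies
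$$\|Q\|_1\ge\frac{N^{\log8}}{64\log N}>4N^{3/2}$$
for large $N$. This rules out $\|Q\|_1\le N$. It also rules out length $N$: the first $N$ terms of $Q=(\delta I-R^1)e_1$ have entries of size at most $2\sqrt N$, so length $N$ would give $\|Q\|_1\le4N^{3/2}$. This proves both lower bounds. The upper bounds follow from Theorem 4.2. ∎

To guarantee accuracy $\epsilon$ on this family, the scheme of [1] therefore needs both $\gamma$ and the FIR length to be at least $\exp(c/\sqrt\epsilon)$, for some $c>0$ and all small $\epsilon$. Theorem 4.1 gives a certified design with program size and controller order $O(\epsilon^{-2})$.

For a fixed $\delta<1$, inequality (12) also shows that the infimum is not attained. The existence statement of [1, Th. 6.1] thus does not extend to the original problem.

## VI. CONCLUSION AND DISCUSSION

Every strictly feasible structured GMO problem of the form (1) can be solved to a certified tolerance by finite semidefinite programs, without rank conditions or an auxiliary bound on $Q$. For a fixed problem with algebraic coefficients, the required size is polynomial in the inverse tolerance. On a bounded family of problems, FIR designs need exponential length in the worst case.

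The results have several limits. Strict feasibility is used for the convergence of both bounds, whereas the auxiliary lower bounds of [1] do not need it. The unit circle zeros must be known exactly. The constants are not claimed to be polynomial in the plant dimension. If $Z_0$ contains transcendental points, convergence and the estimate (5) hold, but no polynomial rate is claimed. Finally, the controllers (7) have very slow poles. By (12), large parameters cannot in general be avoided near the optimum.

## APPENDIX

### A. Proof of Lemma 3.1

By the Smith form over the real polynomials [15],
$$\begin{bmatrix}(1-\lambda)L\\L^0\end{bmatrix}=X_1\Sigma_1^o\Sigma_1^cY_1 .$$
Here $X_1$ has a polynomial left inverse and $Y_1$ has a polynomial right inverse $Y_1^R$. The matrices $\Sigma_1^o,\Sigma_1^c$ are diagonal, with nonzero diagonal entries whose roots lie off $\mathbb T$ and on $\mathbb T$, respectively.

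Partition $X_1\Sigma_1^o=\begin{bmatrix}N_1\\N_2\end{bmatrix}$. In the same way, factor $N_1=X_2\Sigma_2^o[\Sigma_2^c\ \ 0]Y_2$ with $Y_2$ unimodular. Empty blocks are allowed. Set
$$A=[X_2\Sigma_2^o\ \ 0],\qquad D=\operatorname{diag}(\Sigma_2^c,0),\qquad B=N_2Y_2^{-1},$$
$$W=Y_2\Sigma_1^cY_1,\qquad\chi=\det\Sigma_1^c,\qquad W^\#=Y_1^R\operatorname{adj}(\Sigma_1^c)Y_2^{-1}.$$
Property a) follows by multiplication. Property b) holds because the matrix in question is $X_1\Sigma_1^oY_2^{-1}$.

A polynomial matrix $N$ of full column rank on $\mathbb T$ has the smooth left inverse $(\hat N^*\hat N)^{-1}\hat N^*$ there. The two-sided Fourier coefficients of this inverse are absolutely summable. Hence every bounded sequence $z$ satisfies $\|z\|\le C_N\|Nz\|$, in both $\|\cdot\|_\infty$ and $\|\cdot\|_2$.

For $q\in\ell_1^p$, the sequence $x$ is bounded. Apply the last inequality to the matrix in b) and to $X_2\Sigma_2^o$. This bounds $\|x\|_\infty+\|Dx\|_2$ by a constant times $\|Lq\|_2+\|L^0qe_1\|_\infty$. The constraints of (1) and $J(q)\le J(q^s)$ bound these two terms, which proves c).

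For the description of $Z$, let $\zeta\in\mathbb T\setminus\{1\}$. The matrix $\begin{bmatrix}L\\L^0\end{bmatrix}$ loses rank at $\zeta$ exactly when $\hat\chi(\zeta)=0$. Otherwise $\hat W(\zeta)$ is onto, and $L$ loses rank exactly when a nonzero $d_j$ vanishes at $\zeta$. ∎

### B. Proof of Lemma 4.2

For $\alpha$ in the group generated by $Z$, let $l(\alpha)$ be the least $j\ge0$ with $\alpha\in Z^{[j]}$, where $Z^{[0]}=\{1\}$. Put
$$v(\alpha)=\max(k+1-l(\alpha),0),\qquad V=\sum_\alpha v(\alpha)^2,\qquad\beta_\zeta=\frac1V\sum_\alpha v(\alpha)v(\alpha/\zeta).$$
These weights are symmetric, lie in $[0,1]$, and satisfy $\beta_1=1$. For a positive family $y$,
$$\sum_\zeta\beta_\zeta y_\zeta\zeta^{-t}=\frac1V\sum_{\alpha,\alpha'\in Z^{[k]}}v(\alpha)\alpha^{-t}\,y_{\alpha/\alpha'}\,v(\alpha')\alpha'^{\,t}\ge0 .$$
For $\zeta\in Z$,
$$2V(1-\beta_\zeta)=\sum_\alpha\big(v(\alpha)-v(\alpha/\zeta)\big)^2\le|Z^{[k+1]}|,\qquad V\ge(k/2)^2|Z^{[\lfloor k/2\rfloor]}| .$$
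The group is a product of $\mathbb Z^\varrho$ and a finite group. Hence $|Z^{[j]}|$ lies between two positive multiples of $(1+j)^\varrho$, and $1-\beta_\zeta\le Ck^{-2}$. The proof for $Z_0$ is identical. ∎

### C. Proof of Lemma 4.3

a) Fix $\lambda\in\mathbb T$ and put $z=1-\lambda$. Since $\operatorname{Re}z\ge0$, we have $|\alpha_j+z|\ge\max(\alpha_j,|z|)$. Let $j_0$ be the number of indices with $\alpha_j\ge|z|$, and set
$$l=\min(j_0,m-j_0),\qquad X=\sum_{j\le j_0}\pi_j,\qquad\Delta=\hat\kappa(\lambda)-X .$$
The fraction $\alpha_j/(\alpha_j+z)$ is within $2^{1-|j-j_0|}$ of 1 if $j\le j_0$, and within the same distance of 0 if $j>j_0$. Also,
$$\pi_j\le6\min(j,m+1-j)/m^2\le6(l+1+|j-j_0|)/m^2 .$$
Summing gives $|\Delta|\le C(l+1)/m^2$.

If $l=0$, the claim follows from the triangle inequality. If $l\ge1$, both $X$ and $1-X$ are at least $\sum_{j\le l}\pi_j\ge l^2/(4m^2)$. Add the inequalities
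$$|X+\Delta|\le X+\operatorname{Re}\Delta+\frac{|\Delta|^2}{2X},\qquad|1-X-\Delta|\le1-X-\operatorname{Re}\Delta+\frac{|\Delta|^2}{2(1-X)} .$$
The sum is at most $1+C(l+1)^2/(l^2m^2)\le1+Cm^{-2}$.

b) Since $\kappa$ decreases to zero, $\|(\lambda-\zeta)\kappa_\zeta\|_1=2\kappa(0)\le2\theta$. Hence $\|(\lambda^t-\zeta^t)\kappa_\zeta\|_1\le2t\theta$. Multiply by $|f(t)|$ and sum, entry by entry.

c) Evaluating $(\lambda-\zeta)\kappa_\zeta$ at $\zeta'$ gives the first bound. For the other two, use
$$(\zeta-\zeta')\kappa_\zeta f=\kappa_\zeta(\lambda-\zeta')f-f(\lambda-\zeta)\kappa_\zeta$$
with $f=\kappa_{\zeta'}$ and with $f=e_{\zeta'}$. In the latter case $(\lambda-\zeta')f=-\zeta'$, and $\|\kappa_\zeta\|_\infty\le\theta$. ∎

### D. Proof of Lemma 4.4

Put $\xi=P_nx$ and $h=n^{-1/2}$. For a fixed polynomial matrix $N$, the sequence $N\xi-P_nNx$ has a bounded number of nonzero terms, each bounded by (R5). Consequently,
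$$\|N\xi-P_nNx\|_1\le C,\qquad\|D\xi\|_1\le C\sqrt n .\tag{13}$$
For any sequence $z$,
$$\big[N(w\circ z)-w\circ(Nz)\big](t)=\sum_{j\le t}N(j)\big(w(t-j)-w(t)\big)z(t-j).\tag{14}$$
The norm of (14) is at most $C\|z\|/n$, in both $\|\cdot\|_1$ and $\|\cdot\|_\infty$.

*Construction.* Let
$$F=\sum_{\zeta\in Z_0^{[2k]}}\beta^0_\zeta e_\zeta .$$
Lemma 4.2 with $y\equiv1$ gives $F\ge0$. Also $\|F\|_\infty\le|Z_0^{[2k]}|\le C\eta_k$.

If $d_j=0$, set $E_j=F$. Otherwise let $l_\zeta$ be the multiplicities of the distinct roots $\zeta$ of $d_j$, and set
$$E_j=\sum_{\zeta}\left[\frac1{1-\lambda/\zeta}+\frac{l_\zeta-1}{1-(1-h)\lambda/\zeta}\right].$$
Define the real sequence $x'$ by
$$x'_j=w\circ\xi_j+\frac1nE_j\xi_j .$$

*Proof of c).* The sequence $n^{-1}e_\zeta\xi_j$ differs from $n^{-1}\hat\xi_j(\zeta)e_\zeta$ by a sequence supported on $t<n$ and bounded by $M$. Also $|\hat\xi_j(\zeta)|\le nM$. For the damped terms, use
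$$\|\xi_j\|_*\le Mn^2,\qquad\|(1-(1-h)\lambda/\zeta)^{-1}\|_*=n .$$
This gives the decomposition, the order of $x^0$, and the bounds on $x^0$ and $v_\zeta$. If $d_j\ne0$, only roots of $d_j$ contribute terms $e_\zeta$ to $x'_j$. For these, $d_je_\zeta$ is a fixed polynomial. The bound on $\|Dx'\|_*$ follows.

*Proof of a).* Let $d=d_j\ne0$, with derivative $\dot d$. For $N=d$ and $z=\xi_j$, expression (14) equals $n^{-1}(\lambda\dot d\,\xi_j)(t)$ when $t\le n$. Both sequences are $O(1/n)$, and both vanish for $t\ge n+\deg d$. Thus
$$\Big\|dx'_j-w\circ(dx_j)-\frac1n(\lambda\dot d+dE_j)\xi_j\Big\|_1\le\frac Cn .$$
Since $\lambda\dot d/d=\sum_\zeta l_\zeta\big(1-(1-\lambda/\zeta)^{-1}\big)$,
$$\lambda\dot d+dE_j=(\deg d)\,d-h\sum_{l_\zeta\ge2}(l_\zeta-1)\,\frac{d\,\lambda/\zeta}{(1-\lambda/\zeta)^2}\cdot\frac{1-\lambda/\zeta}{1-(1-h)\lambda/\zeta}.$$
In each summand, the first fraction is a fixed polynomial and the second has $\ell_1$ norm 2. Using (13) and $\|\xi_j\|_1\le nM$, we obtain
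$$\|Dx'-w\circ(Dx)\|_1\le Ch .$$
Now apply (14) with $N=A$ and $z=P_nDx$, for which $\|z\|_1\le C\sqrt n$. This gives $\|ADx'-w\circ(ADx)\|_1\le Ch$. Since $\|H-w\circ H\|_1\le C/n$, part a) follows.

*Proof of b).* Define $\mathcal Az=w\circ z+n^{-1}FP_nz$. This map preserves order and depends only on $P_nz$. Hence (R4) gives
$$\mathcal Aa\le\mathcal As\le\mathcal Ab .\tag{15}$$
We need three estimates.

First, for $z\in\{a,b,H^0e_1\}$,
$$\|\mathcal Az-z\|_\infty\le C\eta_k/n .\tag{16}$$
Indeed, $z=z(\infty)e_1+z'$ with $\|z'\|_*\le C$, and $\|\mathcal Az'-z'\|_\infty\le(1+\|F\|_\infty)\|z'\|_*/n$. In $\mathcal Ae_1$, the window and the term $\zeta=1$ of $F$ contribute $w(t)+\min(t+1,n)/n$, which is within $1/n$ of 1. Every other term contributes at most $2/(n|1-\zeta|)$. By (3), these contributions sum to at most $C\eta_k/n$.

Second, (13) and (14) with $N=B$ give
$$\|B\mathcal Ax-\mathcal A(Bx)\|_\infty\le C\eta_k/n .\tag{17}$$

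Third, we claim that
$$\|x'-\mathcal Ax\|_\infty\le C\varepsilon .\tag{18}$$
Component $j$ of this difference is $n^{-1}(E_j-F)\xi_j$, which is zero if $d_j=0$. If $d_j\ne0$, there are three kinds of terms.

- At a root $\zeta$ of $d_j$, the term $n^{-1}(1-\beta^0_\zeta)e_\zeta\xi_j$ is at most $Ck^{-2}$.
- Each damped term is at most $C/(nh)=Ch$.
- At any other $\zeta\in Z_0^{[2k]}$, write
$$\hat d_j(\zeta)e_\zeta\xi_j=e_\zeta d_j\xi_j+\big(\hat d_j(\zeta)-d_j\big)e_\zeta\,\xi_j .$$
The factor $(\hat d_j(\zeta)-d_j)e_\zeta$ is a polynomial whose $\ell_1$ norm is bounded uniformly in $\zeta$. By (13), $n^{-1}\|e_\zeta\xi_j\|_\infty\le Ch/|\hat d_j(\zeta)|$. Since $d_j$ divides $\chi_0$, these bounds sum to at most $Ch\eta_k$.

This proves (18). Estimates (16)–(18) give $\|s'-\mathcal As\|_\infty\le C\varepsilon$. Together with (15) and (16), this proves b). ∎
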